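\documentclass[a4paper,12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{dfn}{Definition}[section]
\newtheorem{lem}[dfn]{Lemma}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{alg}[dfn]{Algorithm}
\newtheorem{asm}[dfn]{Assumption}
\newtheorem{exm}[dfn]{Example}
\newtheorem{rem}[dfn]{Remark}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\ii}{\mathbf{i}}
\newcommand{\jj}{\mathbf{j}}
\allowdisplaybreaks

\title{Step-size thresholds for the forward-backward-half forward splitting algorithm with variance reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
The known step-size condition for the variance-reduced forward-backward-half forward splitting algorithm does not involve the probability of refreshing the reference point. We find an explicit threshold $\gamma_*$ which does. Above $\gamma_*$, the algorithm diverges almost surely on a linear problem in $\mathbb{R}^4$. Below $\gamma_*$, it converges weakly almost surely if the two monotone operators are affine, if the Lipschitz operator is affine and the cocoercive one is absent, or if the Lipschitz operator is absent. Every step-size below $\gamma_*/2$ works for all problems. Finally, linear problems are not the worst case: we construct a nonlinear inclusion on which the algorithm diverges almost surely with a step-size smaller than $\gamma_*$.
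\end{abstract}

\section{Introduction and preliminaries}

Let $\HH$ be a separable real Hilbert space. This paper concerns the problem
\begin{equation}\label{PROB}
\text{find } x\in\HH \text{ such that } 0\in(A+B+C)(x),\qquad B=\sum_{i=1}^N B_i,
\end{equation}
where $A$ is maximally monotone, $B$ is monotone and Lipschitz, and $C$ is $\beta$-cocoercive. Matrix games and linearly constrained convex programs are typical instances, and in both of them $B$ is affine.

Brice\~no-Arias and Davis \cite{BD} solved \eqref{PROB} by the forward-backward-half forward splitting algorithm, which extends the method of Tseng \cite{Tseng}. When $N$ is large, one prefers to replace most evaluations of $B$ by calls to an unbiased oracle $B_\xi$ that is $L$-Lipschitz in mean. For $C=0$, Alacaoglu and Malitsky \cite{AM} achieved this with the loopless technique of \cite{KHR}. Their method evaluates $B$ only at a reference point, which is refreshed with probability $p$, and it retracts each iterate towards that point with weight $1-\lambda$. Qin, Zhang, Dong and Rassias \cite{QZDR} added the operator $C$, also evaluated only at the reference point. They proved that the resulting algorithm (VRFBHF) converges weakly almost surely if its step-size $\gamma$ satisfies
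\begin{equation}\label{old}
\gamma^2L^2+\frac{\gamma}{2\beta}<1-\lambda .
\end{equation}
For $C=0$ this is the condition of \cite{AM}. A version with momentum was later studied in \cite{QTP}.

Condition \eqref{old} is the same whether the reference point is refreshed at every iteration or hardly ever. Moreover, it admits no step-size for $\lambda=1$, although the related method of \cite{AMC} converges without retraction. It is therefore natural to ask: \emph{what is the largest step-size that VRFBHF can use, and how does it depend on $p$?} Sharp constants are available for some deterministic splittings; for instance, Shehu \cite{Shehu} used planar rotations to settle the forward-reflected-backward method. We know of no such result for VRFBHF or for the methods of \cite{AM}.

To state the answer, put
\[
q=1-p,\qquad r=1-\lambda q,\qquad s=\lambda^2(1-p^2),\qquad h(\ell)=1-\lambda^2q(1+\ell^2).
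\]
For $\ell\ge0$ with $h(\ell)>0$, define
\begin{equation}\label{chi}
\chi(\ell)=r\,\frac{1-s-(1+s)\ell^2}{h(\ell)}
=r\Big[1+p-\frac{p+\ell^2}{h(\ell)}\Big]
=r\Big[2-\frac{(1-\lambda^2q^2)(1+\ell^2)}{h(\ell)}\Big].
\end{equation}
The function $\chi$ is strictly decreasing. It vanishes at $\ell^2=(1-s)/(1+s)$, where $h$ is still positive because $\lambda^2q\le s<1$. We allow $\beta=\infty$, meaning that $C$ is constant, or $L=0$, but not both. Then there is exactly one $\gamma_*>0$ with $h(\gamma_*L)>0$ and
\begin{equation}\label{gstar}
\frac{\gamma_*}{2\beta}=\chi(\gamma_*L).
\end{equation}
In particular,
\begin{equation}\label{axes}
\gamma_*=\frac1L\sqrt{\frac{1-\lambda^2(1-p^2)}{1+\lambda^2(1-p^2)}}\quad\text{if }\beta=\infty,
\qquad
\gamma_*=2\beta\,\frac{(1-\lambda q)(1-s)}{1-\lambda^2q}\quad\text{if }L=0 .
\end{equation}

We prove that $\gamma_*$ is the exact threshold for convergence on each of the following classes (Theorems \ref{conv} and \ref{lin}):
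\begin{itemize}
\item $A$ and $B$ are affine, and $C$ is arbitrary;
\item $B$ is affine, $A$ is arbitrary, and either $\beta=\infty$ or $\lambda=1$;
\item $L=0$, and $A$ and $C$ are arbitrary.
\end{itemize}
On the class of all problems, the threshold lies between $\gamma_*/2$ and $\gamma_*$, and it can be strictly smaller than $\gamma_*$ (Theorem \ref{nonlin}). We do not determine its exact value on that class, nor do we treat the endpoint $\gamma=\gamma_*$.

Our analysis starts from the one-step expansion used in \cite{AM,QZDR}, and averages it over the geometric lifetime of a reference point, a device of Lei and Jordan \cite{LJ}. The main new step is to apply monotonicity to two independent runs issued from the same reference point.

We end this section with the notation and known facts used below. For square-integrable $\HH$-valued random variables, write $\Cov(u,v)=\E\langle u-\E u,v-\E v\rangle$ and $\Var u=\Cov(u,u)$. Our terminology for monotone operators is that of \cite{BC}.

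\begin{dfn}\rm
An operator $A:\HH\to2^{\HH}$ is \emph{affine} if its graph is an affine subspace of $\HH\times\HH$.
\end{dfn}

\begin{lem}[{\cite[Theorem 20.21, Proposition 20.38, Corollary 25.5]{BC}}]\label{facts}
Every monotone operator has a maximally monotone extension. The graph of a maximally monotone operator is sequentially closed in $\HH^{\rm weak}\times\HH^{\rm strong}$. The sum of two maximally monotone operators, one of which has full domain, is maximally monotone.
\end{lem}

\begin{lem}[{\cite[Proposition 2.3]{CP}}]\label{fejer}
Let $F\subset\HH$ be nonempty and closed, let $W_n$ be $\HH$-valued random variables, and let $\mathcal G_n=\sigma(W_0,\dots,W_n)$. Suppose that for each $z\in F$ there are nonnegative, $\mathcal G_n$-measurable, almost surely summable $\epsilon_n$ such that
\[
\E[\|W_{n+1}-z\|^2\mid\mathcal G_n]\le\|W_n-z\|^2+\epsilon_n .
\]
If almost surely all weak sequential cluster points of $\{W_n\}$ lie in $F$, then $\{W_n\}$ converges weakly almost surely to an $F$-valued random variable.
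\end{lem}

Section 2 contains the convergence theorem and the two divergence theorems. Section 3 evaluates the thresholds in examples.

\section{Main Results}

We work under the hypotheses of \cite{QZDR}.

\begin{asm}\label{ASM}\leavevmode
\begin{itemize}
\item[(i)] $A:\HH\to2^\HH$ is maximally monotone.
\item[(ii)] $B:\HH\to\HH$ is monotone. For a random index $\xi$ with finitely many values, $Bx=\E B_\xi x$ and $\E\|B_\xi x-B_\xi y\|^2\le L^2\|x-y\|^2$ for all $x,y$.
\item[(iii)] $\langle Cx-Cy,x-y\rangle\ge\beta\|Cx-Cy\|^2$ for all $x,y$.
\item[(iv)] The set $Z$ of solutions of \eqref{PROB} is nonempty.
\end{itemize}
\end{asm}

\begin{alg}[VRFBHF, \cite{QZDR}]\label{ALG}
Choose $p\in(0,1]$, $\lambda\in[0,1]$, $\gamma>0$ and $x^0=w^0\in\HH$. For $k=0,1,\dots$, using independent copies $\xi_k$ of $\xi$ and independent coin tosses, set
\begin{align*}
y^k&=J_{\gamma A}\big(\lambda x^k+(1-\lambda)w^k-\gamma(B+C)w^k\big),\\
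x^{k+1}&=y^k+\gamma(B_{\xi_k}w^k-B_{\xi_k}y^k),\\
w^{k+1}&=\begin{cases}x^{k+1}&\text{with probability }p,\\ w^k&\text{with probability }1-p,\end{cases}
\end{align*}
where $J_{\gamma A}=({\rm Id}+\gamma A)^{-1}$.
\end{alg}

An \emph{epoch} is the stretch of iterations between two refreshes. Let $W_0=x^0,W_1,\dots$ be the successive reference points. They form a subsequence of $\{x^k\}$.

\subsection{Identities for one epoch}

Fix $w\in\HH$, and let $x_0=w,y_0,x_1,y_1,\dots$ be the iterates obtained if the reference point $w$ is never refreshed. Set
\[
d_j=x_j-w,\quad u_j=y_j-w,\quad e_j=x_{j+1}-y_j,\quad a_j=\lambda d_j-u_j-\gamma(B+C)w\in\gamma Ay_j .
\]
Let $\tau$ be independent of the indices, with $\mathbb P(\tau=j)=pq^j$ for $j\ge0$. The next reference point is $w^+=x_{\tau+1}$. We write $y,d,u,e,a$ for $y_\tau,d_\tau,u_\tau,e_\tau,a_\tau$, and put
\begin{gather*}
\bar u=\E u,\qquad \bar e=\E e,\qquad U=\E\|u\|^2,\qquad D=\lambda\E\|u-d\|^2+(1-\lambda)U-\E\|e\|^2,\\
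P_A=\Cov(a,y),\qquad P_B=\Cov(\gamma By,y),\qquad Q=q\|\bar e\|^2-2p\langle\bar u,\bar e\rangle .
\end{gather*}

Throughout this subsection, $\ell\ge\gamma L$ is any number with $h(\ell)>0$. Given $\xi_0,\dots,\xi_{j-1}$, the mean of $e_j$ is $\gamma(Bw-By_j)$. Hence $\E\langle u_j,e_j\rangle\le0$ and $\E\|d_{j+1}\|^2\le(1+\ell^2)\E\|u_j\|^2$. Since $J_{\gamma A}$ is nonexpansive, $\|u_j\|\le\|u_0\|+\lambda\|d_j\|$. Therefore
\[
(\E\|u_j\|^2)^{1/2}\le\|u_0\|\sum_{i=0}^j\big(\lambda\sqrt{1+\ell^2}\big)^i .
\]
As $h(\ell)>0$, all the moments above are finite. With $T=J_{\gamma A}({\rm Id}-\gamma(B+C))$, we also get
\begin{equation}\label{res}
p\|w-Tw\|^2\le U,\qquad \E\|d\|^2\le K\|w-Tw\|^2,
\end{equation}
where $K$ does not depend on $w$. Finally, since $\tau$ is geometric,
\begin{equation}\label{geo}
\E\psi(d)=p\,\psi(0)+q\,\E\psi(u+e)
\end{equation}
for every continuous $\psi$ of at most quadratic growth.

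\begin{lem}\label{energy}
For $x^*\in Z$, let $a^*=-\gamma(B+C)x^*$, $g=\gamma(Cw-Cx^*)$, and
\[
R_A=\E\langle a-a^*,y-x^*\rangle\ge0,\qquad R_B=\gamma\E\langle By-Bx^*,y-x^*\rangle\ge0 .
\]
Then
\begin{equation}\label{en}
r\big(\|w-x^*\|^2-\E\|w^+-x^*\|^2\big)=2R_A+2R_B+2\langle g,w-x^*+\bar u\rangle+D .
\end{equation}
\end{lem}

\begin{proof}
Expanding each square about $y_j$ gives
\begin{equation}\label{step}
\begin{aligned}
&\|x_{j+1}-x^*\|^2-\lambda\|x_j-x^*\|^2-(1-\lambda)\|w-x^*\|^2\\
&\qquad=2\langle u_j+e_j-\lambda d_j,\,y_j-x^*\rangle+\|e_j\|^2-\lambda\|u_j-d_j\|^2-(1-\lambda)\|u_j\|^2 .
\end{aligned}
\end{equation}
The conditional mean of $u_j+e_j-\lambda d_j$ is $-(a_j-a^*)-\gamma(By_j-Bx^*)-g$. Take expectations at $j=\tau$ and apply \eqref{geo} to the left-hand side.
\end{proof}

The next lemma does not use Assumption \ref{ASM}(iv).

\begin{lem}\label{key}
We have $P_A,P_B\ge0$. With $\mu=r/h(\ell)\ge r$ and $\nu=\mu(1+\ell^2)$,
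\begin{equation}\label{master}
\begin{aligned}
D={}&\chi(\ell)\|\bar u\|^2+\mu\big(\ell^2U-\E\|e\|^2\big)+\nu\Var a\\
&+(\mu-r)Q+2(\nu-1)P_A+2(\mu-1)P_B .
\end{aligned}
\end{equation}
If $\chi(\ell)\ge0$, then also $\|\bar u\|^2\le U\le2\|\bar u\|^2$.
\end{lem}

\begin{proof}
For an independent copy $(y',a')$ of $(y,a)$, we have $2P_A=\E\langle a-a',y-y'\rangle\ge0$. In the same way $P_B\ge0$. Note that $\Cov(e,u)=-P_B$.

We compute $\Var d$ in two ways. Since $\lambda d-u-a$ is constant,
\begin{equation}\label{v1}
\lambda^2\Var d=\Var u+2P_A+\Var a,\qquad \lambda\Cov(d,u)=\Var u+P_A .
\end{equation}
By \eqref{geo}, $\E d=q(\bar u+\bar e)$ and $\Var d=q\Var(u+e)+pq\|\bar u+\bar e\|^2$. That is,
\begin{equation}\label{v2}
\Var d=q\Sigma,\qquad \Sigma:=\Var u+p\|\bar u\|^2+\E\|e\|^2-2P_B-Q .
\end{equation}
Split $D$ into means and variances. Using $\|\bar u-\E d\|^2=p^2\|\bar u\|^2+qQ$ and \eqref{v1}, we find
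\[
D=(1-\lambda+\lambda p^2)\|\bar u\|^2+\lambda qQ-\Var u-2P_A+\lambda\Var d-\E\|e\|^2 .
\]
Since $\lambda^2q\nu=\mu-r$, we may write $\lambda\Var d=\nu\lambda^2\Var d+(1-\mu)\Sigma$. Substitute \eqref{v1} in the first term and \eqref{v2} in the second. The coefficient of $\Var u$ becomes $\nu-\mu=\mu\ell^2$, and that of $\|\bar u\|^2$ becomes $(1+p)r-\mu p$. Now $\Var u=U-\|\bar u\|^2$ and the second formula in \eqref{chi} give \eqref{master}.

Next, $\langle\bar u,\bar e\rangle=\E\langle u,e\rangle+P_B\le P_B$, so $2P_B+Q\ge2qP_B\ge0$. Thus \eqref{v1} and \eqref{v2} yield
\[
\Var u\le\lambda^2q\big(\Var u+p\|\bar u\|^2+\ell^2U\big),
\]
which is $h(\ell)U\le(1-\lambda^2q^2)\|\bar u\|^2$. If $\chi(\ell)\ge0$, the third formula in \eqref{chi} gives $U\le2\|\bar u\|^2$.
\end{proof}

\subsection{The weak almost sure convergence}

In the following theorem, the oracle $B_\xi$ is never required to be affine or monotone.

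\begin{theorem}\label{conv}
Let Assumption \ref{ASM} hold, let $\lambda\in[0,1]$ and $p\in(0,1]$, and let $\gamma_*$ be given by \eqref{gstar}. The sequence $\{x^k\}$ of Algorithm \ref{ALG} converges weakly almost surely to a $Z$-valued random variable in each of the following cases:
\begin{itemize}
\item[\rm(i)] $\gamma<\gamma_*$, and $A$ and $B$ are affine;
\item[\rm(ii)] $\gamma<\gamma_*$, $B$ is affine, and
\begin{equation}\label{side}
(1+\gamma_*^2L^2)\big(1-\lambda(1-\lambda)q\big)\ge1;
\end{equation}
\item[\rm(iii)] $\gamma<\gamma_*$ and $L=0$;
\item[\rm(iv)] $\gamma<\gamma_*/2$.
\end{itemize}
Condition \eqref{side} holds whenever $\beta=\infty$, $\lambda\in\{0,1\}$, or $p=1$.
\end{theorem}

\begin{proof}
We first claim that it suffices to verify, for $n\ge1$, the inequality of Lemma \ref{fejer} with $F=Z$, together with
\begin{equation}\label{sum}
\sum_n\E\|W_n-TW_n\|^2<\infty .
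\end{equation}
Indeed, $B+C$ is Lipschitz, so \eqref{sum} implies that the vectors
\[
W_n-TW_n-\gamma(B+C)W_n+\gamma(B+C)TW_n\in\gamma(A+B+C)TW_n
\]
tend to zero almost surely. By Lemma \ref{facts}, $Z$ is closed and contains the weak sequential cluster points of $\{W_n\}$, so Lemma \ref{fejer} applies. Furthermore, $\E\sum_{j\le\tau}\|d_j\|^2=\E\|d\|^2/p$ in each epoch. Hence \eqref{res} and \eqref{sum} give $\sum_k\E\|x^k-w^k\|^2<\infty$, and $\{x^k\}$ has the same weak limit as $\{W_n\}$.

Fix $x^*\in Z$ and put $c=\gamma/(2\beta)$. Cocoercivity gives
\begin{equation}\label{coco}
2\langle g,w-x^*+\bar u\rangle\ge\|g\|^2/c+2\langle g,\bar u\rangle\ge-c\|\bar u\|^2,
\end{equation}
where all terms are read as zero if $\beta=\infty$. In cases (i), (ii) and (iv), we find $\epsilon>0$, independent of $w$, such that
\begin{equation}\label{goal}
2R_A+2R_B+D\ge(c+\epsilon)\|\bar u\|^2 .
\end{equation}
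Then \eqref{en}, \eqref{coco}, the bound $U\le2\|\bar u\|^2$ and \eqref{res} yield
\[
\E\|w^+-x^*\|^2\le\|w-x^*\|^2-\frac{\epsilon p}{2r}\|w-Tw\|^2,
\]
which provides both required properties.

\medskip\noindent\emph{Cases (i) and (ii).}
Apply \eqref{master} with $\ell=\gamma_*L$. Since $B$ is affine, $\bar e=\gamma(Bw-B(w+\bar u))$. Thus $\langle\bar u,\bar e\rangle\le0$ and $Q\ge0$. Also
\[
R_B=P_B+\gamma\langle B(\E y)-Bx^*,\E y-x^*\rangle\ge P_B,
\]
so $R_B+(\mu-1)P_B\ge0$. In case (i), $\E a\in\gamma A(\E y)$, and the same argument gives $R_A+(\nu-1)P_A\ge0$. In case (ii) this inequality holds because \eqref{side} is equivalent to $\nu\ge1$. Therefore
\[
2R_A+2R_B+D\ge\Big(\frac{\gamma_*}{2\beta}+\mu(\gamma_*^2-\gamma^2)L^2\Big)\|\bar u\|^2,
\]
which proves \eqref{goal}.

Condition \eqref{side} is clear if $\lambda(1-\lambda)q=0$. If $\beta=\infty$, it reads $1-s\ge2\lambda(1-\lambda)q$, and this follows from $1-s\ge(1-\lambda)(1+\lambda)$.

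\medskip\noindent\emph{Case (iv).}
For any $\ell$ in the domain of $\chi$, expansion shows that
\[
r^2(1+\ell^2)=(p+\ell^2)h(\ell)+q\big(\lambda(1+\ell^2)-1\big)^2 .
\]
Since $1-\lambda^2q^2=r(1+\lambda q)$, the third formula in \eqref{chi} gives
\[
\chi(\ell)\le2r-(1+\lambda q)(p+\ell^2)=(1+q)(1-\lambda)+\lambda p^2-(1+\lambda q)\ell^2 .
\]
By hypothesis $2c<\chi(2\gamma L)$, and so
\begin{equation}\label{half}
c<1-\lambda+\tfrac12\lambda p^2-2(1+\lambda q)\gamma^2L^2 .
\end{equation}
On the other hand,
\[
\E\|u-d\|^2\ge\|p\bar u-q\bar e\|^2\ge\tfrac12p^2\|\bar u\|^2-q^2\E\|e\|^2,
\qquad \E\|e\|^2\le2\gamma^2L^2\|\bar u\|^2 .
\]
Thus $D$ is at least $\|\bar u\|^2$ times the right-hand side of \eqref{half}, and \eqref{goal} follows.

\medskip\noindent\emph{Case (iii).}
Here we use a different Lyapunov function. We have $e_j=0$, $B$ is constant, and $c>0$. Since $w^+=y$, every epoch after the first inherits a vector $a^-\in\gamma Aw$, namely the vector $a$ of the preceding epoch. Put $b=a^--a^*+g$ and $\rho=\lambda^2pq/(1-\lambda^2q)$. Nonexpansiveness of $J_{\gamma A}$ and $w=J_{\gamma A}(w+a^-)$ give
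\[
\|x_1-x_0\|=\|Tw-w\|\le\|b\|,\qquad \|x_{j+2}-x_{j+1}\|\le\lambda\|x_{j+1}-x_j\| .
\]
Hence $\lambda^2q\,\E\|u-d\|^2\le\rho\|b\|^2$.

Let $v=u-\lambda d=-(a-a^*)-g$. By \eqref{geo}, $\E v=r\bar u$ and $\E\|d\|^2=qU$. From
\[
\|v\|^2=\lambda\|u-d\|^2+(1-\lambda)\|u\|^2-\lambda(1-\lambda)\|d\|^2
\]
we obtain $rD=\E\|v\|^2-\lambda^2q\,\E\|u-d\|^2$. Multiply \eqref{en} by $r$ and use the first inequality in \eqref{coco}:
\[
r^2\big(\|w-x^*\|^2-\E\|w^+-x^*\|^2\big)\ge\E\|a-a^*\|^2+\Big(\frac rc-1\Big)\|g\|^2-\rho\|b\|^2 .
\]
The hypothesis is $c<\chi(0)=r(1-\rho)$, so we can choose $\sigma$ with $\rho<\sigma<1-c/r$. By Young's inequality, $\sigma\|b\|^2\le\|a^--a^*\|^2+\frac{\sigma}{1-\sigma}\|g\|^2$. Consequently,
\begin{equation}\label{lyap}
\begin{aligned}
\E\big[r^2\|w^+-x^*\|^2+\|a-a^*\|^2\big]\le{}&r^2\|w-x^*\|^2+\|a^--a^*\|^2\\
&-(\sigma-\rho)\|b\|^2-\Big(\frac rc-\frac1{1-\sigma}\Big)\|g\|^2 .
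\end{aligned}
\end{equation}
Both subtracted terms have positive coefficients. Summing over the epochs shows that $\E\|b\|^2$ and $\E\|g\|^2$ are summable, and hence so is $\E\|a^--a^*\|^2$. This gives \eqref{sum}. It also shows that \eqref{lyap} implies the inequality of Lemma \ref{fejer}, with $\epsilon_n=r^{-2}\E[\|a^--a^*\|^2\mid\mathcal G_n]$.
\end{proof}

\subsection{Divergence above the threshold}

\begin{theorem}\label{lin}
Let $\lambda\in[0,1]$, $p\in(0,1]$ and $\gamma>\gamma_*$. There are linear monotone operators $A,B_1,B_2,C$ on $\mathbb R^4$ that satisfy Assumption \ref{ASM} with uniform sampling and $Z=\{0\}$, such that for every $x^0\ne0$, almost surely $\|W_n\|\to\infty$ at a geometric rate. If $L>0$, one can take $A=0$.
\end{theorem}

\begin{proof}
Choose $\gamma'\in(\gamma_*,\gamma)$ with $h(\gamma'L)>0$, and put $\ell=\gamma'L$ and $c=\gamma'/(2\beta)$. Then $c>\chi(\ell)$. Identify $\mathbb R^4$ with the quaternions, with units $1,\ii,\jj,\mathbf k$. For small $\delta>0$, let $\gamma A$, $\gamma B_\pm$ and $\gamma C$ be left multiplication by
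\[
\mathsf a,\qquad \mathsf b\pm\ell\jj,\qquad \mathsf c=c(\delta\ii+\delta^2/2),\qquad\text{where }\mathsf a+\mathsf b=(r-c)\delta\ii .
\]
We take $\mathsf a=0$ if $L>0$, and $\mathsf b=0$ otherwise. The index $\xi$ is a uniform sign, so the two summands of $B$ are $B_\pm/2$.

The operators $A$ and $B_\pm$ are skew. Since $\gamma'<\gamma$, for small $\delta$ we have $|\mathsf b\pm\ell\jj|\le\gamma L$ and $|\mathsf c|^2\le(\gamma/\beta)\operatorname{Re}\mathsf c$. Thus Assumption \ref{ASM} holds, with $Z=\{0\}$.

Let $M$ be the value of $w^+$ for $w=1$. The iteration commutes with right multiplication. Hence $W_n=M_n\cdots M_1x^0$, where the $M_i$ are independent copies of $M$. By the strong law of large numbers, it suffices to find a small $\delta$ with $\E\log|M|>0$. Below, $K$ denotes constants that are independent of $\delta$, $j$ and the sample path.

\medskip\noindent\emph{Step 1: the second moment.}
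The epoch from $w=1$ satisfies
\[
u_j=(1+\mathsf a)^{-1}(\lambda d_j-r\delta\ii-c\delta^2/2),\qquad d_{j+1}=(1-\mathsf b-\xi_j\ell\jj)u_j .
\]
Its linearization in $\delta$ is
\[
\hat d_0=0,\qquad \hat u_j=\lambda\hat d_j-r\ii,\qquad \hat d_{j+1}=(1-\xi_j\ell\jj)\hat u_j,
\]
and this sequence stays in the span of $\ii$ and $\mathbf k$. Fix $R>R'>\max\{1,\lambda\sqrt{1+\ell^2}\}$ with $qR^2<1$. Then $|\hat d_j|\le KR^j$, and for small $\delta$,
\[
|d_{j+1}-\delta\hat d_{j+1}|\le R'|d_j-\delta\hat d_j|+K\delta^2R^j .
\]
So $|d_j-\delta\hat d_j|$ and $|u_j-\delta\hat u_j|$ are at most $K\delta^2R^j$. As $\operatorname{Re}\hat d_j=0$, it follows that
\begin{equation}\label{dom}
\Delta:=|M|^2-1=2\operatorname{Re}d_{\tau+1}+|d_{\tau+1}|^2
\quad\text{satisfies}\quad |\Delta|\le K\delta^2R^{2\tau}.
\end{equation}

The linearization is itself an epoch, started at $0$, for the data $A=0$, $\gamma B_\pm=\pm\ell\jj$ and $\gamma C\equiv r\ii$. For that epoch $\bar u=-\ii$ by \eqref{geo}, and every term on the right of \eqref{master} except the first is zero. Therefore the original epoch has
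\[
\bar u=-\delta\ii+O(\delta^2),\qquad D=\chi(\ell)\delta^2+O(\delta^3).
\]
In \eqref{en} we have $R_A=R_B=0$, $g=\mathsf c$, and $2\langle g,1+\bar u\rangle=-c\delta^2+O(\delta^3)$. Thus
\begin{equation}\label{mean}
\E\Delta=\frac{c-\chi(\ell)}{r}\,\delta^2+O(\delta^3).
\end{equation}

\noindent\emph{Step 2: the logarithm.}
A long epoch may make $M$ nearly zero. To control this, we average over $\delta\in(0,\epsilon)$. Fix $\tau$ and the signs. Then $(1+|\mathsf a|^2)^{2(\tau+1)}|M|^2$ is a polynomial in $\delta$ that equals $1$ at $\delta=0$. It is a product of at most $K(\tau+1)$ factors $1-\delta z$ with $z\in\mathbb C$. We have $|1-\delta z|\ge|1-\delta|z||$ and $\inf_{t>0}t^{-1}\int_0^t\log|1-x|\,dx>-\infty$. Hence
\begin{equation}\label{poly}
\frac1\epsilon\int_0^\epsilon\log|M|^2\,d\delta\ge-K(\tau+1).
\end{equation}
Let $Y$ be the bound in \eqref{dom} at $\delta=\epsilon$. If $Y\le1/2$, use $\log(1+\Delta)\ge\Delta-Y^2$; otherwise use \eqref{poly}. In both cases,
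\[
\frac1\epsilon\int_0^\epsilon\big(\log|M|^2-\Delta\big)\,d\delta\ge-K(\tau+1)\,Y\min\{Y,1\}.
\]
Since $\E[(\tau+1)R^{2\tau}]<\infty$, dominated convergence shows that the right-hand side has expectation $o(\epsilon^2)$. By Fubini's theorem and \eqref{mean},
\[
\frac1\epsilon\int_0^\epsilon\E\log|M|^2\,d\delta\ge\frac{c-\chi(\ell)}{3r}\,\epsilon^2-o(\epsilon^2)>0
\]
for small $\epsilon$. So some $\delta\in(0,\epsilon)$ has the required property.
\end{proof}

\begin{rem}
For $A=C=0$, Algorithm \ref{ALG} coincides with the unconstrained variance-reduced extragradient method \cite[Algorithm 1]{AM}. The first formula in \eqref{axes} is therefore also the exact threshold of that method on affine monotone equations.
\end{rem}

\subsection{Nonlinear divergence below the threshold}

A linear monotone operator that damps the sampling noise also reduces the distance to the solution. The nonlinear operator below damps the noise and transfers its energy to another component. Example \ref{gap} shows that the hypotheses of the next theorem can hold with $\gamma<\gamma_*$.

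\begin{theorem}\label{nonlin}
Let $\lambda\in(0,1)$ and $p\in(0,1]$. Put $\ell=\gamma L$, $c=\gamma/(2\beta)$, $\kappa=\sqrt{1-\lambda^2}$ and $U_0=(1-\lambda^2q^2)/(1-\lambda^2q)$. Suppose that
\begin{equation}\label{nl}
\chi(0)-(1-\kappa)U_0\ell^2<c\le1-\lambda .
\end{equation}
Then there are a problem satisfying Assumption \ref{ASM}, with $N=2$ and with $B_1,B_2,C$ linear, and a point $x^0$ for which $\|W_n\|\to\infty$ almost surely.
\end{theorem}

\begin{proof}
Regard $\mathcal K=L^2((0,1);\mathbb C)$ as a real Hilbert space, and let $\HH=\mathcal K\times\mathcal K$. Real numbers are identified with constant functions. For small $\delta>0$, put
\[
\omega(t)=\delta t^2,\qquad S(z)=\langle z,1\rangle,\qquad \alpha=r-c\in(0,1].
\]
The constants in $O(\cdot)$ will depend only on $\lambda,p,\ell,c$. Define
\[
\gamma B_\pm(z,\zeta)=(0,\pm\ell z),\qquad \gamma C(z,\zeta)=\big(c(1-e^{-\ii\omega})z,\,0\big),
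\]
and let $\xi$ be a uniform sign. Then $B=0$, the oracle is $L$-Lipschitz, and $C$ is $\beta$-cocoercive. On the half-space $S(z)>0$, define
\[
F(z,\zeta)=\Big(\ii\alpha\omega z-\kappa\frac{\|\zeta\|^2}{S(z)},\ \kappa\zeta\Big).
\]
For $x=(z,\zeta)$ and $x'=(z',\zeta')$ in this half-space,
\[
\langle Fx,x\rangle=0,\qquad
\langle Fx-Fx',x-x'\rangle=\kappa S(z)S(z')\Big\|\frac{\zeta}{S(z)}-\frac{\zeta'}{S(z')}\Big\|^2\ge0 .
\]
So $F$ has a maximally monotone extension $\gamma A$ with $0\in A0$, and then $0\in Z$. We take $x^0=(1,0)$.

In an epoch from $w=(z,\zeta)$, write $x_j=(z_j,\zeta_j)$, $y_j=(z_{j+1},\eta_j)$ and $v_j=z_{j+1}-z$, with $v_{-1}=0$. By uniqueness of the resolvent, the iterates are given by
\begin{gather}
(1+\ii\alpha\omega)z_{j+1}=\lambda z_j+(1-\lambda-c)z+ce^{-\ii\omega}z+f_j,\qquad f_jS(z_{j+1})=\kappa\|\eta_j\|^2,\label{zrec}\\
(1+\kappa)\eta_j=\lambda\zeta_j+(1-\lambda)\zeta,\qquad \zeta_{j+1}=\eta_j-\xi_j\ell v_j,\label{zetarec}
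\end{gather}
provided that these equations have a solution with $S(z_{j+1})>0$.

\medskip\noindent\emph{Step 1: an invariant cone.}
Let $\mathcal C$ consist of the finite nonnegative combinations of the functions $\varphi=(1+\ii\alpha\omega)^{-n}e^{-\ii k\omega}$, with integers $0\le k\le n$. We claim that
\begin{equation}\label{cone}
\|\omega z\|\le K_0\sqrt\delta\,S(z)\qquad(z\in\mathcal C),
\end{equation}
where $K_0$ does not depend on $\delta\in(0,1]$. It is enough to consider $z=\varphi$.

The Fresnel integral $\int_0^y\cos t^2\,dt$ tends to $\sqrt{\pi/8}$. It is positive for $y>0$, being at least $\max\{y-y^5/10,\sqrt{\pi/8}-1/y\}$. Hence there is $k_0>0$ with $\int_0^1\cos(xt^2)\,dt\ge k_0(1+x)^{-1/2}$ for all $x\ge0$. Now $\varphi=\E e^{-\ii\omega X}$, where $X$ is $k$ plus a sum of $n$ independent exponential variables of mean $\alpha$. Since $\E X\le2n$, Jensen's inequality gives
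\[
S(\varphi)\ge k_0(1+2n\delta)^{-1/2}.
\]
Also $|\omega\varphi|^2\le\omega^2/(1+n\alpha^2\omega^2)\le\delta^2/(1+n\alpha^2\delta^2)$. Thus $\|\omega\varphi\|^2/S(\varphi)^2\le(\delta^2+2\delta/\alpha^2)/k_0^2$, which proves \eqref{cone}.

Suppose that $z,z_j\in\mathcal C\setminus\{0\}$. Since $c\le1-\lambda$, the first equation in \eqref{zrec} gives $z_{j+1}\in\mathcal C\setminus\{0\}$ for every $f_j\ge0$, and $S(z_{j+1})$ is a positive increasing affine function of $f_j\ge0$. So the second equation has a solution $f_j\ge0$. By induction, \eqref{zrec} and \eqref{zetarec} hold at all times, and the first component stays in $\mathcal C\setminus\{0\}$.

\medskip\noindent\emph{Step 2: pathwise bounds.}
Choose $K_1$ and $\vartheta$ with
\[
\frac1{1+\kappa}+\frac{\ell}{(1-\lambda)K_1}<\vartheta<1,\qquad K_1\ge1,
\]
and put $m=\max\{\|\zeta\|,K_1\|\omega z\|\}$. We show that, for small $\delta$, every reference point satisfies
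\begin{equation}\label{good}
m\le K_0K_1\sqrt\delta\,S(z).
\end{equation}
This holds for $x^0$. Assume it for $w$, and write $g=c(1-e^{-\ii\omega})z$. By \eqref{zrec},
\begin{equation}\label{vrec}
(1+\ii\alpha\omega)v_j=\lambda v_{j-1}-(\ii\alpha\omega z+g)+f_j,\qquad \|\ii\alpha\omega z+g\|\le\|\omega z\| .
\end{equation}
The terms $f_i$ contribute an element of $\mathcal C$ to $v_j$. Therefore, for small $\delta$,
\[
S(z_{j+1})\ge S(z)-\frac{\|\omega z\|}{1-\lambda}\ge\vartheta S(z),\qquad
\|v_j\|\le\frac{\|\omega z\|+\max_{i\le j}f_i}{1-\lambda}.
\]
If $\|\zeta_i\|\le m$ for all $i\le j$, then $\|\eta_i\|\le m/(1+\kappa)$, and $f_i=O(\sqrt\delta\,m)$ by \eqref{good}. It follows that $\|\zeta_{j+1}\|\le\vartheta m$ for small $\delta$. By induction these bounds hold for all $j$. Together with \eqref{cone}, they give \eqref{good} for $w^+=(z^+,\zeta^+)$.

Returning to \eqref{vrec} and using $g=\ii c\omega z+O(\delta m)$, we get, uniformly in $j$,
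\begin{equation}\label{vexp}
v_j=-\ii\phi_j\omega z+O(\sqrt\delta\,m),\qquad \phi_j=r(1+\lambda+\dots+\lambda^j).
\end{equation}

\noindent\emph{Step 3: growth of the energy.}
The expansion \eqref{step}, applied to the first component, reads
\begin{equation}\label{zen}
\begin{aligned}
&\|z_{j+1}\|^2-\|z\|^2-\lambda\big(\|z_j\|^2-\|z\|^2\big)\\
&\qquad=2\kappa\|\eta_j\|^2-2\langle g,z+v_j\rangle-\lambda\|v_j-v_{j-1}\|^2-(1-\lambda)\|v_j\|^2 .
\end{aligned}
\end{equation}
Here $2\langle g,z\rangle=c\|\omega z\|^2+O(\delta^2m^2)$. Summation of geometric series gives
\[
\E\phi_\tau=1,\qquad \E\phi_\tau^2=U_0,\qquad \lambda\E(r\lambda^\tau)^2+(1-\lambda)U_0=\chi(0).
\]
Put $H=\E\|\eta_\tau\|^2$. From \eqref{geo}, \eqref{vexp} and \eqref{zen},
\begin{equation}\label{z1}
r\big(\E\|z^+\|^2-\|z\|^2\big)=2\kappa H+(c-\chi(0))\|\omega z\|^2+O(\sqrt\delta\,m^2).
\end{equation}
The sign $\xi_j$ is independent of $(\eta_j,v_j)$, so $\E\zeta_j$ is a nonnegative multiple of $\zeta$. Thus \eqref{zetarec} and \eqref{geo} give
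\begin{gather*}
\E\|\zeta^+\|^2=H+\ell^2\E\|v_\tau\|^2,\\
(1+\kappa)^2H\ge\lambda^2\big(p\|\zeta\|^2+q\E\|\zeta^+\|^2\big)+(1-\lambda)^2\|\zeta\|^2 .
\end{gather*}
Since $\lambda^2=(1-\kappa)(1+\kappa)$, these combine to
\begin{equation}\label{z2}
2\kappa H+(1-\kappa)p\big(\E\|\zeta^+\|^2-\|\zeta\|^2\big)\ge(1-\kappa)\ell^2\E\|v_\tau\|^2+\frac{(1-\lambda)^2}{1+\kappa}\|\zeta\|^2 .
\end{equation}
Let $V=r\|z\|^2+(1-\kappa)p\|\zeta\|^2$, and let $V^+$ be its value at $w^+$. By \eqref{nl}, \eqref{vexp}, \eqref{z1} and \eqref{z2}, there is $\epsilon>0$ such that $\E V^+-V\ge2\epsilon m^2$ for all small $\delta$.

The right-hand side of \eqref{zen} is $O(m^2)$ and $\lambda<1$, so $|V^+-V|=O(m^2)$ on every path. Also $m^2=O(\delta V)$ by \eqref{good}. Using $(1+t)^{-1}\le1-t+2t^2$ for $|t|\le1/2$, we conclude that for small $\delta$,
\[
\E\frac1{V^+}\le\frac1V-\epsilon\frac{m^2}{V^2}.
\]
Fix such a $\delta$, and let $V_n,m_n$ be the values of $V,m$ at $W_n$. Then $1/V_n$ is a nonnegative supermartingale. Almost surely, $V_n\to V_\infty\in(0,\infty]$ and $\sum_nm_n^2/V_n^2<\infty$.

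\medskip\noindent\emph{Step 4: the limit is infinite.}
Suppose that $V_\infty<\infty$ on a path with these properties. Then $\sum_nm_n^2<\infty$. In particular, the second component of $W_n$ tends to zero.

Fix an epoch $n_0$, and regard the first equation in \eqref{zrec} as a linear recursion with given inputs $f_j$. From epoch $n_0$ on, split its solution as $z'+z''$. The part $z'$ has the true initial value and no inputs, while $z''$ has initial value zero and the true inputs. Both parts stay in $\mathcal C$.

In each epoch, $|z'|$ shrinks pointwise by at least the factor $|1+\ii\alpha\omega|^{-1}<1$. So $\|z'\|\to0$ by dominated convergence. For $z''$, take the inner product of its recursion with $z''_{j+1}$. Since $f_jS(z''_{j+1})\le f_jS(z_{j+1})\le\kappa m^2$, we obtain
\[
\|z''_{j+1}\|^2\le\lambda\|z''_j\|^2+(1-\lambda)\|z''\|^2+2\kappa m^2 .
\]
Hence $\|z''\|^2$ grows by at most $2\kappa m_n^2/(1-\lambda)$ in epoch $n$, and
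\[
V_\infty\le\frac{2\kappa r}{1-\lambda}\sum_{n\ge n_0}m_n^2 .
\]
Letting $n_0\to\infty$ gives $V_\infty=0$, a contradiction.
\end{proof}

\begin{rem}
Fix $\lambda\in(0,1)$, and suppose that a step-size $\gamma$ guarantees convergence for all problems and all $p$. As $p\to0$, we have $\chi(0)\to1-\lambda$ and $U_0\to1$. Theorem \ref{lin} then forces $\gamma/(2\beta)\le1-\lambda$, and Theorem \ref{nonlin} forces
\[
\big(1-\sqrt{1-\lambda^2}\big)\gamma^2L^2+\frac{\gamma}{2\beta}\le1-\lambda .
\]
So, among conditions that do not involve $p$, condition \eqref{old} is asymptotically optimal as $\lambda\to1$.
\end{rem}

\section{Numerical Examples}

The values in this section are evaluations of the formulas above.

\begin{exm}
The table compares the bound $1-\lambda$ in \eqref{old} with the thresholds \eqref{axes}.
\begin{center}
\begin{tabular}{cccc}
\toprule
$(\lambda,p)$&$1-\lambda$&$\gamma_*^2L^2$ for $\beta=\infty$&$\gamma_*/(2\beta)$ for $L=0$\\
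\midrule
$(0.5,\,0.5)$&$0.5$&$0.684$&$0.696$\\
$(0.9,\,0.5)$&$0.1$&$0.244$&$0.363$\\
$(1-p,\,p)$&$p$&$p+O(p^2)$&$\frac43p+O(p^2)$\\
$(1,\,p)$&$0$&$p^2/(2-p^2)$&$p^2$\\
\bottomrule
\end{tabular}
\end{center}
For the choice $\lambda=1-p$ recommended in \cite{AM}, the bound $\sqrt p/L$ is thus optimal up to a factor $1+O(p)$. The bound $2\beta p$ for $L=0$, in contrast, can be enlarged by about one third.
\end{exm}

\begin{exm}
The retraction is necessary for variance reduction to save work. Let $\HH=\mathbb R$, $A=\sigma\,{\rm Id}$ with $\sigma>0$, and $B_\xi=C=0$. By \eqref{geo},
\[
\E W_n=(1+\gamma\sigma/r)^{-n}x^0 .
\]
Reducing the mean error by the factor $\mathrm e$ therefore takes at least $r/(\gamma\sigma)$ epochs, each with a full evaluation of $B$. If $\lambda=1$, Theorem \ref{lin} shows that any step-size that is safe for all oracles with constant $L$ satisfies $\gamma\le p/L$. At least $L/\sigma$ epochs are then needed, whatever the value of $p$. With $\lambda=1-p$ and $\gamma=\sqrt p/(2L)$, only $O(1+\sqrt p\,L/\sigma)$ epochs are needed.
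\end{exm}

\begin{exm}\label{gap}
Let $p=0.01$, $\lambda=0.99$, $\gamma^2L^2=0.004$ and $\gamma/(2\beta)=0.009$. Then
\[
\chi(0)-(1-\kappa)U_0\gamma^2L^2\approx0.00884<0.009<0.00931\approx\chi(\gamma L).
\]
So $\gamma<\gamma_*$ and \eqref{nl} holds. With these parameters, Algorithm \ref{ALG} converges weakly almost surely on every problem with affine $A$ and $B$, in any dimension, but it diverges almost surely on the problem of Theorem \ref{nonlin}. In particular, condition \eqref{side} cannot be omitted from Theorem \ref{conv}(ii).
\end{exm}

\end{document}
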